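# On Universal Approximation of Fading Memory Operators by Convolutional Networks with a Single Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Translation invariant operators with fading memory can be approximated by combining linear filters with memoryless nonlinearities. From the parallel cascades of system identification to deep state space models, the known universal architectures carry several signals side by side. This leaves two questions: is a single chain of filters and continuous nonlinearities already universal, and how many channels does a deep convolutional network need?

We answer both for signals on a continuous domain. A single scalar chain of three filters and two polynomials approximates every scalar fading memory operator uniformly, and one nonlinearity is not enough. For every continuous activation and all input and output dimensions, the minimal number of channels of a universal convolutional network equals the minimal width of a universal multilayer perceptron. We also show that one-channel leaky ReLU networks approximate exactly those operators whose response to constant inputs is monotone. The proofs store many quantities in one function, as Guss and Salakhutdinov (2019) do, using a translation invariant pulse code in which the input signal determines the sampling locations.

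## 1 Introduction

Suppose that a scalar signal $u:\mathbb R\to\mathbb R$ passes through a chain of blocks. Each block is either a time invariant linear filter (L) or a continuous function applied pointwise (N). The chains LN, NL and LNL are the classical Wiener, Hammerstein and Wiener–Hammerstein models. A longer chain is a convolutional network with one channel. *Which operators are uniform limits of such chains?*

When *many channels* are allowed, the answer is classical. Parallel banks of short chains are universal (Palm, 1979; Korenberg, 1991), as are filter banks followed by a multivariate polynomial or a neural network (Boyd and Chua, 1985; Sandberg and Xu, 1997). In these theorems the number of channels grows with the accuracy.

A *single channel* appears far more rigid. The linearizations of a smooth chain at different constant inputs are all multiples of one filter, however long the chain is. This property is used to reject single-branch models in practice (Schoukens et al., 2015). It concerns derivatives, however, so it does not decide uniform approximation. To our knowledge that question has remained open.

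A reason to expect a positive answer comes from Guss and Salakhutdinov (2019). They show that two integral layers with just one hidden function between them are universal. Their *sample factorizations* store any finite number of neurons as the values of that function at chosen points, where a pointwise activation acts on each separately. This requires kernels that distinguish locations. A translation invariant network has no fixed locations at its disposal, and on a constant input each of its hidden channels holds only one number.

**Our Contributions.** We show that constant inputs are the only obstruction. The first nonlinearity creates its own sampling locations, namely the places where functions of the input cross finely spaced levels. A filter turns these crossings into pulses, and a second nonlinearity reads many pulse trains from the same channel. This proves that the chain LNLNL is universal (Theorem 2). It follows that memory costs no width, whatever the activation (Theorem 3). We then determine the closure of one-channel leaky ReLU networks (Theorem 4) and classify the universal chains on smooth inputs (Theorem 6). These results cover causal systems as well as signals on $\mathbb R^d$.

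## 2 Preliminaries

Finite dimensional spaces carry the maximum norm. Fix $d,m,m'\ge1$. Let $\Gamma$ be either $\mathbb R^d$ or, in the causal case, $[0,\infty)\times\mathbb R^{d-1}$. Let $\omega$ be continuous and nondecreasing, with $\omega(0)=0$ and $\omega(r)\ge r$. The input class is
$$
U=\{u:\mathbb R^d\to[-1,1]^m:\ |u(s)-u(t)|\le\omega(|s-t|)\text{ for all }s,t\}.
$$
It is convex, translation invariant, and compact for locally uniform convergence.

Let $\mathcal F$ be the set of **fading memory operators**
$$
F[u](t)=\varphi\big(u(t+\cdot)\big),
$$
where $\varphi:U\to\mathbb R^{m'}$ is continuous and depends only on $u|_{-\Gamma}$. For scalar causal systems with $d=1$ and $\omega(r)=r$, this is the setting of Boyd and Chua (1985). Closures are taken in the norm $\|F\|=\sup_{u\in U,\,t\in\mathbb R^d}|F[u](t)|$. The **static map** $f_F:[-1,1]^m\to\mathbb R^{m'}$ is the restriction of $\varphi$ to constant signals.

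**Definition 1 (Translation Invariant Layers).**

1. A **convolution layer** is a map $Tw(t)=\int d\mu(s)\,w(t-s)+c$. Here $\mu$ is a matrix of finite signed measures supported in $\Gamma$, and $c$ is a constant vector. The layer is *memoryless* if $\mu$ is concentrated at $0$.
2. A **static layer** is a map $w\mapsto N\circ w$, where $N$ is a continuous map between finite dimensional spaces.

Let $\mathcal C_n$ be the set of cascades
$$
T_2\circ N_2\circ T_1\circ N_1\circ T_0,\qquad N_1:\mathbb R^m\to\mathbb R^n,\quad N_2:\mathbb R^n\to\mathbb R^{m'}.
$$
For a continuous activation $g:\mathbb R\to\mathbb R$, let $\mathcal G(g,W)$ be the set of networks $T_L\circ g\circ\cdots\circ g\circ T_0$ of any depth whose hidden signals have at most $W$ channels. These classes lie in $\mathcal F$. They limit the number of channels but not the order of the filters.

## 3 Main Results

**Theorem 2.** *An operator $F\in\mathcal F$ lies in $\operatorname{cl}(\mathcal C_n)$ if and only if $f_F$ is a uniform limit of maps $f_2\circ f_1$, with $f_1:\mathbb R^m\to\mathbb R^n$ and $f_2:\mathbb R^n\to\mathbb R^{m'}$ continuous. Hence*
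$$
\operatorname{cl}(\mathcal C_n)=\mathcal F\qquad\text{whenever }n\ge\min(m,m').
$$
*The approximants may be taken with polynomial $N_1,N_2$ and smooth compactly supported kernels. If $d=1$ and $\Gamma=[0,\infty)$, the kernels may instead be finite sums of decaying exponentials.*

For $m=m'=1$, a single branch LNLNL is therefore universal, and in the causal case its filters can be stable finite dimensional linear systems. For many inputs and one output, every signal after the first nonlinearity can still be scalar.

Next we fix the activation. Let $W_{\rm conv}(g;m,m')$ be the least $W$ with $\operatorname{cl}\mathcal G(g,W)=\mathcal F$. Let $W_{\rm mlp}(g;m,m')$ be the least width at which multilayer perceptrons of arbitrary depth are dense in $C([-1,1]^m,\mathbb R^{m'})$. Either may be infinite.

**Theorem 3.** *For every continuous $g$ and all $d,m,m'$,*
$$
W_{\rm conv}(g;m,m')=W_{\rm mlp}(g;m,m').
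$$
*When this width is finite, it is attained by networks in which all but three convolution layers are memoryless.*

Every bound on the minimal width of perceptrons in the uniform norm thus transfers without loss. For example, Hanin and Sellke (2017) prove $W_{\rm mlp}(\mathrm{ReLU};m,1)=m+1$.

A monotone activation cannot be universal at width one. For leaky ReLU we can say exactly what is lost.

**Theorem 4.** *Let $m=m'=1$, $0<\alpha<1$ and $g(x)=\max(x,\alpha x)$. For $F\in\mathcal F$ the following are equivalent:*

1. *$f_F$ is monotone;*
2. *$F$ is a limit of cascades in $\mathcal C_1$ with nondecreasing $N_1$ and $N_2$;*
3. *$F\in\operatorname{cl}\mathcal G(g,1)$.*

**Corollary 5.** *Let $m=m'=1$. Let $E\subset U$ be compact and translation invariant, and suppose that no element of $E$ is constant on $-\Gamma$. Then one-channel leaky ReLU networks approximate every $F\in\mathcal F$ uniformly on $E$.*

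### 3.1 The Shortest Universal Chain

Call $V\subset U$ **regular** if it is compact and translation invariant, and its elements have first derivatives that are uniformly bounded and uniformly Lipschitz. An example is the set $V_1$ of all $u\in U$ whose first partial derivatives are bounded by $1$ and $1$-Lipschitz. We name a chain by listing its blocks in the order in which they act.

**Theorem 6.** *Let $m=m'=1$. Scalar chains of a given alternating type are dense in $\mathcal F|_{V_1}$ if and only if the type contains* NLNL. *There is one $F\in\mathcal F$ whose distance on $V_1$ from every chain of the remaining types is at least $1/2$.*

In particular, neither of the nonlinearities nor the last filter can be removed from Theorem 2. The continuous domain matters too, since Theorem 4 fails on a grid.

**Proposition 7.** *Consider inputs $u:\mathbb Z\to[-1,1]$ with $|u(t)-u(t-1)|\le1$. There is a continuous $\beta$ such that $F[u](t)=\beta(u(t),u(t-1))$ has static map zero and lies at distance at least $1/2$ from every scalar chain, of any length, of affine $\ell^1$ filters and continuous monotone nonlinearities.*

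## 4 Related Work

The parallel constructions of Palm (1979), Boyd and Chua (1985), Korenberg (1991) and Sandberg and Xu (1997) have modern counterparts for deep state space models (Wang and Xue, 2023). Depth is known to reduce the number of channels. Song et al. (2023) obtain width $m+m'+O(1)$ for recurrent networks on finite sequences, where the width also counts the internal state. Such constructions follow Hanin and Sellke (2017) and Kidger and Lyons (2020) in reserving separate channels for the input and the output. Theorem 3 makes no assumption about how the underlying perceptrons work.

The closest result on very narrow convolutional networks is that of Lin, Shen and Li (2022). For $L^p$ approximation of equivariant maps on a finite periodic grid, they show that non-residual networks are universal with two channels and are not with one. Theorem 2 and Corollary 5 reach one channel, in the uniform norm, on a continuous domain.

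Storing many neurons in one function is the step we take from Guss and Salakhutdinov (2019). A related time multiplexing is used in single-node reservoirs (Appeltant et al., 2011) and folded-in-time networks (Stelzer et al., 2021). These rely on an external mask or clock and are not time invariant.

Several ingredients of our construction are classical. Packing several quantities into one number recalls the superposition theorem of Kolmogorov (1957). Multiplying pulse rates by detecting coincidences is the principle of stochastic computing (Gaines, 1969). Small oscillations of rapidly increasing frequency appear in Nash (1954), and we average them one scale at a time as in reiterated homogenization (Allaire and Briane, 1996). Constant signals play a role like that of fixed points in the Bebutov–Kakutani embedding theorem (Kakutani, 1968).

## 5 Proofs

The argument has three steps. First, we approximate $F$ by its static map plus a polynomial in finitely many rates of change. Second, we encode these rates in one function, on which a static layer followed by an average evaluates the polynomial exactly. Third, we show that translation invariant layers can produce this code and compute the average.

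Encoding rates is what allows the nonlinearities to be continuous. A continuous quantizer must pass between its levels, and an input may rest there indefinitely, which corrupts a code based on values. In our code a resting input produces no pulses, and this is the correct message.

**Notation: Uniform Estimates.** We write $a\approx_\epsilon b$ if $|a-b|\le\epsilon$ for all inputs under consideration and all $t$. The last parameter to be chosen is a frequency $\lambda\ge1$. Constants $C$, and those implicit in $O(\cdot)$, may depend on all earlier choices, but never on $\lambda$, $t$ or the input.

### 5.1 Rate Factorizations

**Lemma 8.** *Let $V$ be regular, $F\in\mathcal F$ and $\epsilon>0$. There are smooth functions $a_j:\mathbb R^m\to\mathbb R$, delays $\tau_j\in\Gamma$ and standard basis vectors $\xi_j\in\mathbb R^d$, for $1\le j\le J$, and a polynomial map $P:\mathbb R^J\to\mathbb R^{m'}$ of degree at most one in each variable, with the following property. For $v\in V$ put*
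$$
b_j(t)=a_j(v(t-\tau_j)),\qquad p_j(t)=\partial_{\xi_j}b_j(t).
$$
*Then $|p_j(t)|\le1/4$ and*
$$
F[v](t)\approx_\epsilon f_F(v(t))+P(p(t)).\tag{1}
$$
*If $m=1$, we may also require $a_j'\ge0$ and $\sum_ja_j'\le1$ on $\mathbb R$.*

**Proof.** Put $\varphi_0(v)=\varphi(v)-f_F(v(0))$. Consider the functionals
$$
v\mapsto\partial_i(a\circ v)(-\tau),\qquad a\in C_c^\infty(\mathbb R^m),\quad\tau\in\Gamma,\quad1\le i\le d.
$$
They are continuous on $V$, because by Arzelà–Ascoli convergence in $V$ implies locally uniform convergence of first derivatives.

Suppose they all agree at $v$ and $\tilde v$. Then $a\circ v-a\circ\tilde v$ is constant on $-\Gamma$ for every $a$. In terms of point masses,
$$
\delta_{v(s)}-\delta_{v(t)}=\delta_{\tilde v(s)}-\delta_{\tilde v(t)}\qquad(s,t\in-\Gamma).
$$
If $v$ is constant on $-\Gamma$, then so is $\tilde v$, and $\varphi_0$ vanishes at both. Otherwise, for each $s\in-\Gamma$ we can choose $t$ with $v(t)\ne v(s)$, and comparing positive parts gives $v(s)=\tilde v(s)$. In both cases $\varphi_0(v)=\varphi_0(\tilde v)$.

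By Stone–Weierstrass, $\varphi_0$ is within $\epsilon$ of a polynomial in finitely many of these functionals. Translation invariance gives (1).

The functionals are linear in $a$. If $m=1$, write each $a$ as $(a+Mx)-Mx$ with $M=\|a'\|_\infty$, so that only nondecreasing functions with bounded derivative occur. Next, list each functional as many times as needed to make the polynomial of degree at most one in each variable. Finally, multiply all $a_j$ by a small positive constant and compensate in the coefficients of $P$. This gives the stated bounds. ∎

For $|p|\le1/4$ define the pulse function
$$
X(\theta,p)=\lfloor\theta\rfloor-3\lfloor\theta-2p\rfloor+2\lfloor\theta-3p\rfloor .
$$
It is $1$-periodic in $\theta$. On $[0,1)$ it has the following values, and vanishes elsewhere:

- if $p\ge0$, it equals $1$ on $[0,2p)$ and $-2$ on $[2p,3p)$;
- if $p<0$, it equals $-1$ on $[1-2|p|,1)$ and $2$ on $[1-3|p|,1-2|p|)$.

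Set $\chi(\pm1)=\pm1/2$ and $\chi(0)=\chi(\pm2)=0$. Then
$$
\int_0^1X(\theta,p)\,d\theta=0,\qquad\int_0^1\chi(X(\theta,p))\,d\theta=p.\tag{2}
$$

**Definition 9.** Fix $A>0$ and let $e_1$ be the first basis vector of $\mathbb R^n$. The **rate code** of $(y,p)\in[-A,A]^n\times[-\frac14,\frac14]^J$ is the periodic function
$$
\Delta^*(y,p)(\theta)=y+3A\sum_{j=1}^J5^{j-1}X(\theta_j,p_j)\,e_1,\qquad\theta\in\mathbb R^J .
$$

**Proposition 10 (Rate Factorization).** *Let $f_2:[-A,A]^n\to\mathbb R^k$ be Lipschitz, and let $P:\mathbb R^J\to\mathbb R^k$ have degree at most one in each variable. There is a bounded Lipschitz map $N_2:\mathbb R^n\to\mathbb R^k$ such that, for all $(y,p)$ as above,*
$$
\int_{[0,1]^J}N_2\big(\Delta^*(y,p)(\theta)\big)\,d\theta=f_2(y)+P(p).\tag{3}
$$
*If $n=k=1$ and $f_2$ is nondecreasing, then $N_2$ can be chosen nondecreasing.*

**Proof.** For $x\in\{0,\pm1,\pm2\}^J$ put $z(x)=3A\sum_j5^{j-1}x_j$. These numbers are distinct multiples of $3A$, so the cubes $z(x)e_1+[-A,A]^n$ are at mutual distance at least $A$. On these cubes define
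$$
N_2(y+z(x)e_1)=f_2(y)+P(\chi(x_1),\dots,\chi(x_J)).\tag{4}
$$
Extend each coordinate to a bounded Lipschitz function on $\mathbb R^n$. Fubini's theorem and (2), applied to each monomial of $P$, give (3).

In the monotone case, add $\kappa z(x)$ to the right side of (4). By the first identity in (2), this does not change the integral. For large $\kappa$ the resulting function is nondecreasing on the union of the intervals. Extend it linearly across the gaps and by constants at both ends. ∎

Choosing $f_2$ and $P$ so that the right side of (3) is $(y,p)$ gives a map $\Delta$ with $\Delta\circ\Delta^*=\mathrm{id}$. This is the exact identity required of a sample factorization. Here $\Delta$ is a static layer followed by an average, so it refers to no particular location.

We now smooth the code. Let $q$ be the convolution of $\lfloor\cdot\rfloor$ with a smooth probability density supported in $[-\delta,\delta]$, and put $\psi(\theta)=q(\theta)-\theta$. Then $\psi$ is smooth and $1$-periodic, and $\psi'\ge-1$. Define $X_\delta$ and $\Delta_\delta^*$ by replacing $\lfloor\cdot\rfloor$ with $q$. The three-term difference annihilates affine functions, so
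$$
X_\delta(\theta,p)=\psi(\theta)-3\psi(\theta-2p)+2\psi(\theta-3p).
$$
This function is Lipschitz and vanishes at $p=0$. Therefore
$$
|X_\delta(\theta,p)|\le C|p|.\tag{5}
$$
For each $p$, it agrees with $X$ outside a subset of $[0,1]$ of measure at most $6\delta$. Hence
$$
\Big|\int_{[0,1]^J}N_2\big(\Delta_\delta^*(y,p)(\theta)\big)\,d\theta-f_2(y)-P(p)\Big|\le12J\delta\|N_2\|_\infty.\tag{6}
$$
Note that $N_2$ does not depend on $\delta$.

### 5.2 Proof of Main Results

Fix a regular class $V$ and the data of Lemma 8. Let $f_1:\mathbb R^m\to\mathbb R^n$ be smooth with $f_1([-1,1]^m)\subset[-A,A]^n$, and write $y(t)=f_1(v(t))$. For a scalar signal $h$ put
$$
D_jh(t)=\lambda^j\Big[h(t-\tau_j)-3h(t-\tau_j-2\lambda^{-j}\xi_j)+2h(t-\tau_j-3\lambda^{-j}\xi_j)\Big].
$$
Define
$$
N_1(x)=f_1(x)+\sum_{j=1}^J\lambda^{-j}\psi(\lambda^ja_j(x))\,e_1,\qquad
T_1w=w+3A\sum_{j=1}^J5^{j-1}(D_jw_1)\,e_1,\tag{7}
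$$
where $w_1$ is the first channel of $w$. All delays lie in $\Gamma$, so $T_1$ is a convolution layer. These two layers produce the rate code, evaluated at phases set by the input:
$$
S(t)=\Delta_\delta^*(y(t),p(t))\big(\lambda b_1(t),\dots,\lambda^Jb_J(t)\big).
$$

**Lemma 11 (Encoding).** *For $v\in V$, we have $T_1N_1v=S+O(\lambda^{-1})$.*

**Proof.** The first channel of $N_1v$ is $\sum_{l=0}^Jh_l$, where $h_0$ is the first coordinate of $y$ and $h_l=\lambda^{-l}\psi(\lambda^l\,a_l\circ v)$ for $l\ge1$. Since $V$ is regular,
$$
\|h_l\|_\infty\le C\lambda^{-l}\quad(l\ge1),\qquad\operatorname{Lip}(\nabla h_l)\le C\lambda^l\quad(l\ge0).
$$
Clearly $|D_jh|\le6\lambda^j\|h\|_\infty$. Since $D_j$ annihilates affine functions, Taylor's formula also gives $|D_jh|\le C\lambda^{-j}\operatorname{Lip}(\nabla h)$. Using the first bound for $l>j$ and the second for $l<j$, we obtain
$$
|D_jh_l|\le C\lambda^{-|j-l|}\qquad(l\ne j).
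$$
For $l=j$ we use the expansion
$$
\lambda^jb_j(t+r\lambda^{-j}\xi_j)=\lambda^jb_j(t)+rp_j(t)+O(r^2\lambda^{-j}),\tag{8}
$$
which holds uniformly in $r\in\mathbb R$. With $r=-2$ and $r=-3$ it gives
$$
D_jh_j(t)=X_\delta(\lambda^jb_j(t),p_j(t))+O(\lambda^{-j}).
$$
Finally, $N_1v=y+O(\lambda^{-1})$. Substituting these estimates in (7) proves the lemma. ∎

The next lemma shows that a fixed filter computes the average over all phases. No lower bound on the rates $|p_j|$ is needed.

**Lemma 12 (Averaging).** *Let $N_2$ be bounded and Lipschitz, and let $\rho$ be a smooth compactly supported probability density on $\mathbb R^d$. Put*
$$
H_0(t)=\int_{[0,1]^J}N_2\big(\Delta_\delta^*(y(t),p(t))(\theta)\big)\,d\theta .
$$
*Then $\rho*(N_2\circ S)=\rho*H_0+O(\lambda^{-1/3})$ for $v\in V$.*

**Proof.** Define $H_j(t)$ like $H_0(t)$, but set $\theta_l=\lambda^lb_l(t)$ for $l\le j$ and integrate only over the remaining phases. Thus $H_J=N_2\circ S$.

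Fix $j\ge1$. Let $Q(t,\theta)$ be the expression defining $H_j(t)$ with its $j$th phase replaced by $\theta\in\mathbb R$. Then
$$
H_j(t)=Q(t,\lambda^jb_j(t)),\qquad H_{j-1}(t)=\int_0^1Q(t,\theta)\,d\theta .
$$
The functions $y,p_l,b_l$ are uniformly Lipschitz. Hence $Q$ is $C\lambda^{j-1}$-Lipschitz in $t$ and $C$-Lipschitz in $\theta$. It is $1$-periodic in $\theta$, and (5) gives
$$
|Q(t,\theta)-H_{j-1}(t)|\le C|p_j(t)|.\tag{9}
$$

Let $R=\lambda^{1/3}$. By (8), for $0\le r\le R$,
$$
H_j(t+r\lambda^{-j}\xi_j)=Q\big(t,\lambda^jb_j(t)+rp_j(t)\big)+O(R\lambda^{-1}+R^2\lambda^{-j}).
$$
Consider the function $r\mapsto Q(t,\lambda^jb_j(t)+rp_j(t))-H_{j-1}(t)$. If $p_j(t)=0$, it vanishes by (9). Otherwise it has period $1/|p_j(t)|$ and mean zero, and is bounded by $C|p_j(t)|$. In both cases its integral over $[0,R]$ is bounded by $C$. Therefore
$$
\frac1R\int_0^RH_j(t+r\lambda^{-j}\xi_j)\,dr=H_{j-1}(t)+O(\lambda^{-1/3}).
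$$

Convolve this identity with $\rho$. Since $|H_j|\le\|N_2\|_\infty$, the function $\rho*H_j$ is $C$-Lipschitz, so the shifts change it by $O(R\lambda^{-j})$. Thus $\rho*H_j=\rho*H_{j-1}+O(\lambda^{-1/3})$. Summing over $j$ completes the proof. ∎

**Proof of Theorem 2.** The static map of a cascade in $\mathcal C_n$ factors through $\mathbb R^n$, and convergence of operators implies convergence of their static maps. This proves necessity.

For sufficiency, fix $\epsilon>0$ and let $\rho$ be a smooth probability density supported in $[0,\eta]^d\subset\Gamma$. For $u\in U$, the signals $\rho*u$ and $u(\cdot-s)$ with $s\in[0,\eta]^d$ lie in $U$, within uniform distance $\omega(\eta)$ of $u$. Since $\varphi$ is uniformly continuous, we can choose $\eta$ so that
$$
F[\rho*u]\approx_\epsilon F[u],\qquad\rho*F[u]\approx_\epsilon F[u]\qquad(u\in U).\tag{10}
$$
Let $T_0$ and $T_2$ convolve each channel with $\rho$.

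Let $V$ be any regular class, and make the following choices in order.

1. By the hypothesis and the Weierstrass theorem, choose polynomial maps $f_1,f_2$ with $f_2\circ f_1\approx_\epsilon f_F$. Choose $A$ with $f_1([-1,1]^m)\subset[-A,A]^n$.
2. Apply Lemma 8, and then take $N_2$ from Proposition 10.
3. Choose $\delta$ so that the right side of (6) is at most $\epsilon$.
4. Define $N_1,T_1$ by (7). By Lemmas 11 and 12 and the Lipschitz continuity of $N_2$, choose $\lambda$ so large that $T_2N_2T_1N_1v\approx_\epsilon\rho*H_0$.

For $v\in V$ we obtain
$$
\begin{aligned}
T_2N_2T_1N_1v&\approx_\epsilon\rho*H_0\\
&\approx_\epsilon\rho*\big(f_2\circ f_1\circ v+P\circ p\big)\\
&\approx_{2\epsilon}\rho*F[v]\\
&\approx_\epsilon F[v].
\end{aligned}\tag{11}
$$
The class $T_0U$ is regular. Taking $V=T_0U$ and using (10) gives
$$
\|T_2N_2T_1N_1T_0-F\|\le6\epsilon .
$$
Lemma 13 in the appendix supplies the stated special forms of the layers. If $n\ge\min(m,m')$, every static map factors through $\mathbb R^n$. ∎

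**Proof of Theorem 3.** On constant inputs, a network in $\mathcal G(g,W)$ acts as a perceptron of width at most $W$. Every continuous $f$ is the static map of the operator $u\mapsto f\circ u$. Hence $W_{\rm conv}\ge W_{\rm mlp}$.

Conversely, suppose perceptrons of width $W$ are dense in $C([-1,1]^m,\mathbb R^{m'})$, and let $n=\min(m,m')$. By rescaling, fixing unused inputs and discarding unused outputs, they approximate on every cube all continuous maps $\mathbb R^m\to\mathbb R^n$ and $\mathbb R^n\to\mathbb R^{m'}$.

Approximate $F$ by a cascade in $\mathcal C_n$, and use Lemma 13 to replace $N_1$ and $N_2$ by such perceptrons. Absorb their first and last affine maps into the adjacent layers $T_0,T_1,T_2$. The result lies in $\mathcal G(g,W)$, and its other convolution layers are memoryless. ∎

**Proof of Theorem 4.** $(1)\Rightarrow(2)$. A sign can be absorbed in $T_2$, so assume that $f_F$ is nondecreasing. Repeat the proof of Theorem 2 with $n=A=1$, $f_1(x)=x$, and a nondecreasing Lipschitz approximation $f_2$ of $f_F$. Use the monotone versions of Lemma 8 and Proposition 10. Then $N_2$ is nondecreasing, and
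$$
N_1'=1+\sum_j\psi'(\lambda^ja_j)\,a_j'\ge1-\sum_ja_j'\ge0.
$$

$(2)\Rightarrow(3)$. By Lemmas 13 and 14, replace $N_1$ and $N_2$ by perceptrons of width one, and merge adjacent affine layers.

$(3)\Rightarrow(1)$. The static map of a one-channel network is a composition of monotone functions. A uniform limit of monotone functions is monotone. ∎

**Proof of Corollary 5.** In the compact metrizable space $U|_{-\Gamma}$, the set $E|_{-\Gamma}$ and the set of constants are closed and disjoint. Multiply $\varphi$ by a continuous function equal to $1$ on the first and $0$ on the second. The resulting operator agrees with $F$ on $E$ and has static map zero, so Theorem 4 applies. ∎

**Proof of Theorem 6.** Estimate (11) with $V=V_1$ shows that chains of type NLNL are dense. Any block may be the identity, so the same holds for every type containing NLNL. All other alternating types are contained in LNLN. It therefore remains to consider chains $N_2T_1N_1T_0$.

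Let $F$ be given by
$$
\varphi(u)=16\big(|c_1(u)|^2-|c_2(u)|^2\big),\qquad c_k(u)=\frac1\pi\int_0^{2\pi}u(-r,0,\dots,0)\,e^{ikr}\,dr .
$$
For $k\in\{1,2\}$ and $0\le A_k\le1/4$, the signal $u_k(t)=A_k\cos(kt_1)$ lies in $V_1$. We have $F[u_1]\equiv16A_1^2$ and $F[u_2]\equiv-16A_2^2$.

The first layer maps $u_k$ to $\gamma_kA_k\cos(kt_1+\beta_k)+c$, where $\gamma_k\ge0$, $\beta_k$ and $c$ depend only on $T_0$. Choose the amplitudes so that $\gamma_1A_1=\gamma_2A_2$ and $\max(A_1,A_2)=1/4$.

The signals $N_1T_0u_1$ and $N_1T_0u_2$ are then periodic functions of $t_1$ with the same mean, and this remains true after applying $T_1$. A continuous periodic function attains its mean. Hence the two outputs of the chain take a common value. The two constant targets differ by $16(A_1^2+A_2^2)\ge1$, so one of the errors is at least $1/2$. ∎

**Proof of Proposition 7.** We adapt the obstruction for narrow perceptrons of Johnson (2019). Let $B$ be the closed Euclidean disc of radius $1/4$ about $(1/2,0)$. Let $\beta$ equal $1$ at the centre and vanish outside the interior of $B$. The disc misses the diagonal, so the static map is zero. Its points correspond to admissible $2$-periodic inputs through the coordinates $(u(0),u(-1))$.

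On $2$-periodic inputs, a chain is a composition of affine maps of $\mathbb R^2$ and coordinatewise monotone maps. Perturbing each factor shows that it is a locally uniform limit of continuous injections $\mathbb R^2\to\mathbb R^2$. These injections are open by invariance of domain, so their first coordinates attain their maxima over $B$ on $\partial B$. The same holds for the limit. An error below $1/2$ would make the value at the centre exceed every boundary value, which is impossible. ∎

## 6 Conclusion

On a continuous domain, one chain of three filters and two continuous nonlinearities is universal for scalar fading memory operators. More generally, the number of channels that a universal translation invariant network needs is determined by its action on constant inputs. The mechanism is a code whose pulse locations move with the input, so that one hidden signal can carry arbitrarily many rates.

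Three questions remain. First, our filters have gains of order $(5\lambda)^J$, and we make no claim of robustness to noise. It would be useful to know how small the gains can be at a given accuracy. Second, Theorem 4 does not determine the one-channel closure for ReLU or $\tanh$. Third, we do not know whether the first filter can be removed on the whole class $U$, as it can on regular classes.

## Appendix A. Proofs of Technical Lemmas

**Lemma 13.** *In a finite composition of layers, any of the following replacements can be made with arbitrarily small total error on $U$:*

1. *a static layer by a member of any class of continuous maps that approximates it uniformly on every cube;*
2. *a convolution layer by one with a smooth compactly supported kernel;*
3. *if $d=1$ and $\Gamma=[0,\infty)$, a convolution layer by one with a kernel $\sum_{k=1}^Kc_ke^{-ks}$, $s\ge0$.*

**Proof.** Each layer is uniformly continuous in the supremum norm on bounded sets of signals. It also maps bounded, uniformly equicontinuous families to families of the same kind. Replace the layers one at a time, starting at the input. At each step it then suffices to approximate a single layer on such a family.

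For a static layer this is immediate. For a convolution layer, restrict its measure to a large compact set, and then convolve it with a smooth probability density supported in $[0,\eta]^d$. The first error is small by boundedness. The second is small for small $\eta$ by equicontinuity. The support stays in $\Gamma$.

For the last assertion it suffices to approximate a kernel $h$ in $L^1(0,\infty)$. For a polynomial $Q$, the substitution $x=e^{-s}$ gives
$$
\int_0^\infty|h(s)-e^{-s}Q(e^{-s})|\,ds=\int_0^1\Big|\frac{h(-\log x)}x-Q(x)\Big|\,dx,
$$
and polynomials are dense in $L^1(0,1)$. ∎

The following fact is known (Duan et al., 2022). We include its short proof.

**Lemma 14.** *Let $g(x)=\max(x,\alpha x)$ with $0<\alpha<1$. Perceptrons of width one approximate every continuous nondecreasing function uniformly on compact intervals.*

**Proof.** The maps $x\mapsto b-g(b-x)$ and $x\mapsto b+\alpha^{-1}g(x-b)$ are the identity to the left of $b$. To the right of $b$ they have slopes $\alpha$ and $\alpha^{-1}$. Composing them with an affine map, one breakpoint at a time from left to right, gives every continuous piecewise linear function with finitely many pieces whose slopes are integer powers of $\alpha$.

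Any chord of positive slope can be replaced by at most two such pieces with the same endpoints. These functions therefore interpolate any strictly increasing function on any finite grid. Monotonicity and uniform continuity give uniform approximation as the grid is refined. Adding a small multiple of $x$ reduces the nondecreasing case to the strictly increasing one. ∎
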